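# Low tubal rank tensor completion by Burer–Monteiro factorisation. A short proof of the landscape theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assoweh, Chrétien and Tamadazte showed that the penalised Burer–Monteiro objective for low-tubal-rank tensor completion has no spurious local minima and is strict saddle. We give a short proof. The loss is quartic in the factors, but it is a quadratic form in the rows of the error and their outer products. One use of the matrix Bernstein inequality per Fourier slice therefore controls the sampling error on the whole space, and two elementary inequalities finish the argument. The factor $\mu^4r^6(\kappa^\star)^6$ in the sampling rate improves to $\mu^2r^2(\kappa^\star)^2$, and the strict saddle property holds for every tolerance.

*Keywords:* Tensor completion, t-SVD, Burer–Monteiro approach, strict saddle property

## 1. Introduction

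Images, videos and tomographic volumes are often third-order arrays of which only a part can be measured. The tubal algebra of Kilmer and Martin [10] gives such arrays a rank and a singular value decomposition. A tensor of low tubal rank can then be sought as a product of two thin factors, following Burer and Monteiro [3]. The resulting problem is not convex. Nevertheless, Assoweh, Chrétien and Tamadazte [2, Theorem 4.1] showed that, with a suitable penalty, every local minimiser recovers the unknown tensor and the saddle points are strict. Their theorem extends matrix results of Ge, Lee and Ma [8] and of Ge, Jin and Zheng [7]. The recent landscape results [1], [11] assume isometry properties that fail for completion.

The proofs in [7] and [2] first bound the rows of an approximate critical point, and then treat small and large errors separately. They use four probabilistic estimates: the tangent space isometry of Candès and Recht [4], a random graph lemma, a uniform bound over low rank matrices, and a degree bound.

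The simplest earlier argument we know is that of Chen and Li [5], extended to rectangular matrices by Chen, Li and Ma [6]. They let the penalty absorb the fourth powers of the row errors, which removes both the row bound and the case distinction. They still split the sampling error into several terms, and these require three tools: the tangent space isometry, a spectral norm bound for the mask, and an inequality for Hadamard products. The theorem of [6] concerns local minima for real matrices. Its sampling rate is better than ours by up to a logarithm for square matrices, but it contains the aspect ratio as a factor, which the rate in [2] does not.

Our goal is to prove the theorem of [2] without any of these three tools. The new step is to attach to each row $x$ of the error its outer product $x^Hx$. Each observation then becomes a fixed quadratic form, and the whole sampling error is governed by the norm of a single random matrix. We also combine the gradient and the Hessian so that only two *values* of the sampling error are needed. From [7] we keep the test direction, the idea of combining the two optimality conditions along it, and the passage to a symmetric problem. From [5] we keep the absorption of fourth powers.

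### 1.1. The Tensor Completion Problem

Let $\mathcal M^\star\in\mathbb R^{n_1\times n_2\times n_3}$ be unknown. Let $\omega_{ij}$, for $i\le n_1$ and $j\le n_2$, be independent Bernoulli variables with mean $p\in(0,1]$. We observe the tubes $\mathcal M^\star(i,j,:)$ indexed by $\Omega=\{(i,j):\omega_{ij}=1\}$. The task is to find $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ with $\mathcal U*\mathcal V^\top=\mathcal M^\star$.

### 1.2. Plan of the paper

Sections 2 and 3 fix the notation. Section 4 states the theorem and compares it with the statement in [2], and Section 5 concludes. The complete proof is in Section 6.

## 2. Preliminaries

### 2.1. Notations

Put $n=\min\{n_1,n_2\}$ and $d=\max\{n_1,n_2\}\ge2$. For complex matrices, $A^H$ is the conjugate transpose and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$. The Frobenius and operator norms are $\|A\|_F$ and $\|A\|$, and $\|A\|_\Omega^2=\sum_{i,j}\omega_{ij}|A_{ij}|^2$. The Euclidean norm of a vector is $|x|$.

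### 2.2. Optimality Conditions

At a local minimum of a $C^2$ function, the gradient vanishes and the Hessian is positive semidefinite. We use the same quantitative form of these conditions as [7] and [2].

**Definition 1.** A function $f$ is *$(\theta,\gamma,\zeta)$-strict saddle* if every point $x$ satisfies $\|\nabla f(x)\|\ge\theta$, or satisfies $\lambda_{\min}(\nabla^2f(x))\le-\gamma$, or lies within distance $\zeta$ of the set of local minima.

## 3. Background on the tubal algebra

### 3.1. Fourier transform and t-product

Apply the discrete Fourier transform to every tube of a tensor $\mathcal A$. The frontal slices $\hat A^{(1)},\dots,\hat A^{(n_3)}$ of the result are its *Fourier slices*. The tensor is real exactly when slices at opposite frequencies are complex conjugates.

**Definition 2.** The *t-product* $\mathcal A*\mathcal B$ has Fourier slices $\hat A^{(k)}\hat B^{(k)}$, and the *transpose* $\mathcal A^\top$ has Fourier slices $(\hat A^{(k)})^H$. A real tensor is *orthogonal* if its Fourier slices are unitary.

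As in the proofs of [2], norms are computed in the Fourier domain:
$$\|\mathcal A\|_F^2=\sum_k\|\hat A^{(k)}\|_F^2,\qquad \|\mathcal A\|_\Omega^2=\sum_k\|\hat A^{(k)}\|_\Omega^2 .$$
Gradients and Hessians are taken in the space of real tensors with the norm $\|\cdot\|_F$. Remark 3 discusses the Parseval factor.

### 3.2. The t-SVD

A t-SVD consists of an SVD of each Fourier slice. We choose these conjugate at opposite frequencies and real at self-opposite ones, so that the factors are real tensors.

**Definition 3.** Suppose that the Fourier slices of $\mathcal M^\star$ have rank $r$, with reduced SVDs $X_k^\star\Sigma_k(Y_k^\star)^H$. Let $\sigma_1^\star$ and $\sigma_r^\star$ be the largest and smallest diagonal entries among all the $\Sigma_k$, and let $\kappa^\star=\sigma_1^\star/\sigma_r^\star$. The tensor is *$\mu$-incoherent* if the rows of every $X_k^\star$ have squared norm at most $\mu r/n_1$, and those of every $Y_k^\star$ at most $\mu r/n_2$. Necessarily $\mu\ge1$.

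Let $\mathcal U^\star$ and $\mathcal V^\star$ have Fourier slices $X_k^\star\Sigma_k^{1/2}$ and $Y_k^\star\Sigma_k^{1/2}$. Then $\mathcal M^\star=\mathcal U^\star*\mathcal V^{\star\top}$.

## 4. Main result

Write $\mathcal W=\binom{\mathcal U}{\mathcal V}$ and $\mathcal W^\star=\binom{\mathcal U^\star}{\mathcal V^\star}$. The objective of [2] is
$$f(\mathcal W)=\frac2p\|\mathcal U*\mathcal V^\top-\mathcal M^\star\|_\Omega^2+\frac12\|\mathcal U^\top*\mathcal U-\mathcal V^\top*\mathcal V\|_F^2+\sum_{k=1}^{n_3}Q(\hat W^{(k)}).\tag{1}$$
Here, for a matrix $W=\binom UV$ whose two blocks have rows $u_i$ and $v_j$,
$$Q(W)=\lambda_1\sum_{i=1}^{n_1}(|u_i|-\alpha_1)_+^4+\lambda_2\sum_{j=1}^{n_2}(|v_j|-\alpha_2)_+^4 .$$

**Theorem 4.1.** *Let $\mathcal M^\star$ be $\mu$-incoherent as in Definition 3, and let $0<c\le1/400$. For $\ell=1,2$, choose positive parameters with*
$$\alpha_\ell^2\ge\frac{\mu r\sigma_1^\star}{n_\ell},\qquad \frac{c\,n_\ell}{\mu r\kappa^\star}\le\lambda_\ell\le\frac{\sigma_r^\star}{400\,\alpha_\ell^2}.\tag{2}$$
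*Put $\delta=c/(54\mu r\kappa^\star)$ and assume that*
$$p\ge\frac{56\log d}{\delta^2n}.\tag{3}$$
*Then, with probability at least $1-n_3\exp(-\delta^2pn/4)$,*

- *the local minima of $f$ are exactly the tensors $\mathcal W^\star*\mathcal R$ with $\mathcal R$ orthogonal, so each of them satisfies $\mathcal U*\mathcal V^\top=\mathcal M^\star$;*
- *$f$ is $(\epsilon,\ \sigma_r^\star/2,\ 10\epsilon/\sigma_r^\star)$-strict saddle for every $\epsilon>0$.*

*Proof.* See Section 6.3. □

**Remark 1 (Comparison with [2, Theorem 4.1]).** Condition (2) holds for $\alpha_\ell^2=C\mu r\sigma_1^\star/n_\ell$ and $\lambda_\ell=cn_\ell/(\mu r\kappa^\star)$ whenever $C\ge1$ and $cC\le1/400$. These are the $\Theta(\cdot)$ choices of [2], where the proof of Lemma 13 also needs $C$ large and $cC$ small. Condition (3) reads $p\ge c_1(\mu r\kappa^\star)^2\log(d)/n$ with $c_1=56(54/c)^2$. It follows from the hypothesis $p\ge c_1\mu^4r^6(\kappa^\star)^6\log(d)/n$ of [2].

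The failure probability in [2] is
$$2n_1n_3\exp\{-pn_2\,h(t/(pn_2))\},\qquad h(u)=(1+u)\ln(1+u)-u,$$
with $t$ unspecified. Since $h(u)\le u^2/2$, our bound implies this one for all $0\le t\le\delta p\sqrt{nn_2/2}$. Our failure probability is also at most $n_3d^{-14}$.

Some restriction on $t$ is unavoidable. With probability $(1-p)^n$, a given nonzero row or column of $n$ tubes is entirely unobserved. Changing the sign of the matching row of $\mathcal W^\star$ then gives a zero of $f$ with the wrong product. When $n_2\gg n_1$, this even rules out taking $t$ to be a fixed multiple of $pn_2$.

**Remark 2 (The hypotheses are slice-wise).** Definition 3 states the hypotheses in the form used in the proofs of [2, Lemmas 12 and 13]. For the rank, this was pointed out in [1]. The conclusion fails under the weaker readings, as two examples with $r=1$ show.

- Tubal rank $r$ alone does not suffice. Let $n_3=2$ and let all entries of $\mathcal M^\star$ equal $1$, so that the second Fourier slice is zero. If $(i,j)\notin\Omega$, the factors $se_i$ and $se_j$ with small $s>0$ have zero cost on that slice and the wrong product.
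- Incoherence averaged over $k$, which is the literal content of [2, Definition 21], does not suffice. Let $n_1=n_2=n_3$, let the slice at frequency zero be $e_1e_1^\top$, and let all others be $\mathbf 1\mathbf 1^\top/n$. The averaged parameter is at most $2$. Yet with probability $1-p$, zero factors have zero cost on the first slice.

The averaged condition does imply ours with $n_3\mu$ in place of $\mu$.

**Remark 3 (Normalisation).** Formula (1) is the sum over Fourier slices that is analysed in [2, proof of Lemma 14]. Entrywise squared norms are smaller by the factor $n_3$. The theorem holds unchanged for them if the penalty is also divided by $n_3$, since this only divides inequality (8) below by $n_3$. Rescaling the norms but not the penalty would multiply $\lambda_\ell$ by $n_3$, a case treated neither in the proofs of [2] nor here.

## 5. Conclusion and Perspectives

The landscape theorem of [2] follows from one concentration bound and two elementary inequalities along a line. The case $n_3=1$ gives the asymmetric matrix completion theorem of [7], with the improved rate (3). Our argument leaves open whether a rate linear in $\mu r$ suffices for the same objective.

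## 6. Proofs of the results

The objective is a sum $f(\mathcal W)=\sum_kf_k(\hat W^{(k)})$ over Fourier slices. Until Section 6.3, we fix $k$ and write $Z=\binom AB$ for the $k$-th Fourier slice of $\mathcal W^\star$. Let $a_i$ and $b_j$ be the rows of $A$ and $B$. Definition 3 gives
$$A^HA=B^HB\succeq\sigma_r^\star I,\qquad |a_i|\le\beta_1,\quad|b_j|\le\beta_2,\qquad\text{where }\beta_\ell=\sqrt{\mu r\sigma_1^\star/n_\ell}.\tag{4}$$
Let $\Delta=\binom XY$ be any complex matrix of the same size as $Z$, with rows $x_i$ and $y_j$. Then
$$f_k(Z+\Delta)=g(Z+\Delta)+2\operatorname{err}(\Delta)+Q(Z+\Delta),\tag{5}$$
where the fully observed objective and the sampling error are
$$g(W)=2\|UV^H-AB^H\|_F^2+\tfrac12\|U^HU-V^HV\|_F^2,$$
$$\operatorname{err}(\Delta)=\sum_{i,j}\Big(\frac{\omega_{ij}}p-1\Big)\,\big|a_iy_j^H+x_ib_j^H+x_iy_j^H\big|^2 .$$

### 6.1. A concentration inequality for the sampling error

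The matrix Bernstein inequality is the only result we quote.

**Lemma 1** ([13, Theorem 1.4], applied to both signs). *Let $F_s$ be finitely many independent, centred, real symmetric random matrices of order $D$. Suppose that $\|F_s\|\le L$ and $\|\sum_s\mathbb EF_s^2\|\le v$. Then, for $\delta>0$,*
$$\mathbb P\Big(\Big\|\sum_sF_s\Big\|\ge\delta\Big)\le2D\exp\Big(-\frac{\delta^2}{2v+2L\delta/3}\Big).$$

The next lemma is the usual argument for spectral sparsification [12], [9], written for forms that need not be positive.

**Lemma 2.** *Let $q_{ij}$ be fixed quadratic forms on $\mathbb R^m\times\mathbb R^m$ such that*
$$|q_{ij}(\xi,\eta)|\le|\xi|^2/n_2+|\eta|^2/n_1,$$
*and let $0<\delta\le1$. With probability at least $1-2m(n_1+n_2)e^{-3\delta^2pn/8}$, all families $(\xi_i)$, $(\eta_j)$ satisfy*
$$\Big|\sum_{i,j}\Big(\frac{\omega_{ij}}p-1\Big)q_{ij}(\xi_i,\eta_j)\Big|\le\delta\Big(\sum_i|\xi_i|^2+\sum_j|\eta_j|^2\Big).$$

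*Proof.* Stack all the $\xi_i$ and $\eta_j$ in one vector of $\mathbb R^{m(n_1+n_2)}$. On this space, let $K_{ij}$ be the symmetric matrix of the form $q_{ij}(\xi_i,\eta_j)$, and $N_{ij}$ the diagonal matrix of the form $|\xi_i|^2/n_2+|\eta_j|^2/n_1$. Then $\|N_{ij}\|\le1/n$ and $\sum_{i,j}N_{ij}=I$.

The hypothesis says that $K_{ij}=N_{ij}^{1/2}C_{ij}N_{ij}^{1/2}$ with $C_{ij}$ symmetric and $\|C_{ij}\|\le1$. Hence $\|K_{ij}\|\le1/n$ and $K_{ij}^2\preceq N_{ij}/n$. The variable $\omega_{ij}/p-1$ is centred, and its modulus and variance are at most $1/p$. Lemma 1 therefore applies to the matrices $(\omega_{ij}/p-1)K_{ij}$ with $L=v=1/(pn)$. □

**Lemma 3 (Main).** *Let $\delta$ and $p$ be as in Theorem 4.1. With probability at least $1-e^{-\delta^2pn/4}$, every $\Delta$ satisfies*
$$18\,|\operatorname{err}(\Delta)|\le c\,\sigma_r^\star\|\Delta\|_F^2+\Phi(\Delta),\qquad\text{where }\Phi(\Delta)=\lambda_1\sum_i|x_i|^4+\lambda_2\sum_j|y_j|^4 .$$

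*Proof.* Consider pairs $\xi=(x,S)$, where $x\in\mathbb C^r$ is a row and $S$ is a Hermitian $r\times r$ matrix. With $|\xi|^2=|x|^2+\|S\|_F^2$, they form a real Euclidean space of dimension $m=2r+r^2$. For two such pairs $\xi=(x,S)$ and $\eta=(y,T)$, define the real quadratic form
$$q_{ij}(\xi,\eta)=|a_iy^H+xb_j^H|^2+2\operatorname{Re}\big(\beta_2\,xTa_i^H+\beta_1\,b_jSy^H\big)+\beta_1\beta_2\operatorname{tr}(ST).$$
Expanding the square shows that
$$\big|a_iy_j^H+x_ib_j^H+x_iy_j^H\big|^2=q_{ij}(\xi_i,\eta_j)\quad\text{for}\quad\xi_i=\Big(x_i,\frac{x_i^Hx_i}{\beta_1}\Big),\quad\eta_j=\Big(y_j,\frac{y_j^Hy_j}{\beta_2}\Big).$$
For arbitrary $\xi$ and $\eta$, (4) gives
$$\begin{aligned}|q_{ij}(\xi,\eta)|&\le\beta_2^2|x|^2+\beta_1^2|y|^2+2\beta_1\beta_2(|x|+\|S\|_F)(|y|+\|T\|_F)\\&\le\beta_2^2|\xi|^2+\beta_1^2|\eta|^2+4\beta_1\beta_2|\xi||\eta|\\&\le3\mu r\sigma_1^\star\big(|\xi|^2/n_2+|\eta|^2/n_1\big).\end{aligned}$$
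Apply Lemma 2 to the forms $q_{ij}/(3\mu r\sigma_1^\star)$, which do not depend on $\Delta$. Since $54\mu r\sigma_1^\star\delta=c\sigma_r^\star$, we obtain, for all $\Delta$ at once,
$$18\,|\operatorname{err}(\Delta)|\le c\,\sigma_r^\star\Big(\|\Delta\|_F^2+\sum_i\frac{|x_i|^4}{\beta_1^2}+\sum_j\frac{|y_j|^4}{\beta_2^2}\Big).$$
By (2), $c\sigma_r^\star/\beta_\ell^2\le\lambda_\ell$, which gives the inequality. By (3), $2m(n_1+n_2)\le12d^3\le d^7\le e^{\delta^2pn/8}$, which gives the probability. □

### 6.2. The fully observed objective and the regulariser

For a $C^2$ function $\varphi$ of a real variable $\tau$, put
$$\mathsf L[\varphi]=5\varphi'(1)-\varphi''(1).$$
This functional sends $\tau^2,\tau^3,\tau^4$ to $8,9,8$. Consequently,
$$\mathsf L[\varphi]=\tfrac{17}2\varphi(1)-\tfrac12\varphi(-1)\qquad\text{for }\varphi\in\operatorname{span}\{\tau^2,\tau^3,\tau^4\}.\tag{6}$$
This identity is the reason for using the coefficient $5$ where [7] uses $4$.

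**Lemma 4.** *If $Z^H(Z+\Delta)$ is Hermitian positive semidefinite, then $\mathsf L[g(Z+\tau\Delta)]\ge2\sigma_r^\star\|\Delta\|_F^2$.*

*Proof.* Let $J=\operatorname{diag}(I_{n_1},-I_{n_2})$, so that $Z^HJZ=0$ by (4). Let $E=WW^H-ZZ^H$. Computing $\operatorname{tr}(JEJE)$ first by blocks and then by expanding $E$ gives
$$\|E\|_F^2-4\|UV^H-AB^H\|_F^2=\|W^HJW\|_F^2-2\|Z^HJW\|_F^2 .$$
This is the standard symmetrisation $g(W)=\frac12\|E\|_F^2+\|Z^HJW\|_F^2$.

Put $P=Z^HZ$, $C=Z^H\Delta$ and $G=\Delta^H\Delta$. By hypothesis, $C$ is Hermitian and $P+C\succeq0$. For $W=Z+\tau\Delta$ we have $E=\tau(Z\Delta^H+\Delta Z^H)+\tau^2\Delta\Delta^H$, and so
$$g(Z+\tau\Delta)=\tau^2\big(\langle P,G\rangle+\|C\|_F^2+\|Z^HJ\Delta\|_F^2\big)+2\tau^3\langle C,G\rangle+\tfrac12\tau^4\|G\|_F^2 .$$
Therefore
$$\begin{aligned}\mathsf L[g(Z+\tau\Delta)]&\ge8\langle P,G\rangle+8\|C\|_F^2+18\langle C,G\rangle+4\|G\|_F^2\\&=\langle P,G\rangle+7\langle P+C,G\rangle+\big\|\tfrac{11}4C+2G\big\|_F^2+\tfrac7{16}\|C\|_F^2 .\end{aligned}$$
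The last three terms are nonnegative. The first is at least $2\sigma_r^\star\|\Delta\|_F^2$, because $P\succeq2\sigma_r^\star I$. □

**Lemma 5.** *Under (2), every $\Delta$ satisfies $\mathsf L[Q(Z+\tau\Delta)]\ge\Phi(\Delta)-0.84\,\sigma_r^\star\|\Delta\|_F^2$.*

*Proof.* Consider one row $a$ of $Z$, the matching row $x$ of $\Delta$, and the matching threshold $\alpha$. By (2) and (4), $|a|\le\alpha$. Put
$$\psi(\tau)=(|a+\tau x|-\alpha)_+^4,\qquad u=a+x,\qquad s=(|u|-\alpha)_+.$$
If $s>0$, the number $\nu=\langle u,x\rangle/|u|=|u|-\langle u,a\rangle/|u|$ lies in $[s,|x|]$. Using also $s\le|u|$, we get
$$\psi'(1)=4s^3\nu\ge4s^4,\qquad\psi''(1)=12s^2\nu^2+\frac{4s^3}{|u|}\big(|x|^2-\nu^2\big)\le12s^2|x|^2 .$$
If $s=0$, both derivatives vanish and the same bounds hold.

Now $s^4\ge2s^2|x|^2-|x|^4$, and $|x|^2\le(s+2\alpha)^2\le\frac43s^2+16\alpha^2$. Hence
$$\mathsf L[\psi]\ge20s^4-12s^2|x|^2\ge|x|^2\big(28s^2-20|x|^2\big)\ge|x|^4-336\,\alpha^2|x|^2 .$$
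Multiply by the matching $\lambda_\ell$, sum over the rows, and use $336\lambda_\ell\alpha_\ell^2\le0.84\,\sigma_r^\star$. □

### 6.3. Proof of Theorem 4.1

With probability at least $1-n_3e^{-\delta^2pn/4}$, the conclusion of Lemma 3 holds for all $n_3$ slices. We work on this event.

#### 6.3.1. Study of the Hessian

The function $f$ is $C^2$ and nonnegative. For orthogonal $\mathcal R$, the map $\mathcal W\mapsto\mathcal W*\mathcal R$ is a linear isometry that preserves $f$. Since $\alpha_\ell\ge\beta_\ell$, we have $f(\mathcal W^\star)=0$. Every $\mathcal W^\star*\mathcal R$ is thus a global minimiser.

Given $\mathcal W$, take a t-SVD $\mathcal W^{\star\top}*\mathcal W=\mathcal R_1*\mathcal S*\mathcal R_2^\top$. By the invariance just noted, we may replace $\mathcal W$ with $\mathcal W*\mathcal R_2*\mathcal R_1^\top$. The Fourier slices of $\mathcal W^{\star\top}*\mathcal W$ are then Hermitian positive semidefinite. So Lemma 4 applies to each Fourier slice $\Delta$ of the real tensor $\mathcal D=\mathcal W-\mathcal W^\star$.

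The function $\operatorname{err}(\tau\Delta)$ is a linear combination of $\tau^2,\tau^3,\tau^4$. By (6) and Lemma 3, applied to $\Delta$ and $-\Delta$,
$$\mathsf L[2\operatorname{err}(\tau\Delta)]=17\operatorname{err}(\Delta)-\operatorname{err}(-\Delta)\ge-c\,\sigma_r^\star\|\Delta\|_F^2-\Phi(\Delta).\tag{7}$$
Add (7) to the bounds of Lemmas 4 and 5. The terms $\Phi(\Delta)$ cancel, and (5) gives
$$\mathsf L[f_k(Z+\tau\Delta)]\ge(2-0.84-c)\,\sigma_r^\star\|\Delta\|_F^2\ge\sigma_r^\star\|\Delta\|_F^2 .$$
Summing over $k$ yields
$$\langle\mathcal D,\nabla^2f(\mathcal W)\mathcal D\rangle\le5\langle\nabla f(\mathcal W),\mathcal D\rangle-\sigma_r^\star\|\mathcal D\|_F^2 .\tag{8}$$

#### 6.3.2. End of the proof

If $\mathcal W$ is a local minimum, its gradient vanishes and the left side of (8) is nonnegative. Hence $\mathcal D=0$, which proves the first assertion.

For the second, suppose that $\|\nabla f(\mathcal W)\|_F<\epsilon$ and that $\mathcal W$ is farther than $10\epsilon/\sigma_r^\star$ from the set of local minima. Then $\|\mathcal D\|_F>10\epsilon/\sigma_r^\star$, and (8) gives
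$$\langle\mathcal D,\nabla^2f(\mathcal W)\mathcal D\rangle\le5\epsilon\|\mathcal D\|_F-\sigma_r^\star\|\mathcal D\|_F^2\le-\tfrac12\sigma_r^\star\|\mathcal D\|_F^2 .$$
Thus $\lambda_{\min}(\nabla^2f(\mathcal W))\le-\sigma_r^\star/2$. □
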